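# Pairwise Hebbian plasticity raises the capacity exponent of noisy, key-addressed dense memories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a dense associative memory of $N$ graded neurons with synchronous updates and Gaussian noise. Each fixed Hebbian synapse couples $n\ge4$ neurons and is gated by $j$ neurons of a separate key layer. The network is shown a corrupted key and must produce the associated pattern, starting from rest. Without plasticity, we prove that it fails for a stretched-exponential time once it stores $N^{j+1}$ patterns, at every noise level that exceeds the crosstalk by a power of $N$. We then add a fading *pairwise* Hebbian trace, whose strength and timescale are constant in time and polynomially large in $N$. We prove that the network now recalls each of $N^{\min(2j+1,\,j+n/2)-\varepsilon}$ patterns in polynomial time, up to a global sign and with overlap tending to one. It then holds the pattern for an exponentially long time. For $j=1$ and $n=4$, the capacity exponent rises from at most $2$ to at least $3$. Recall sets in at a sharp critical plasticity strength, and we obtain this strength and the recall time in closed form. The trace learns the pattern from the noise correlations of the network, and digs a well around it before the neurons have come near it.

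## I. Introduction

An associative memory must keep information in its synapses, and its dynamics must get that information out again. In the Hopfield model [1] and its dense generalizations [2], the synapses are frozen during the second task. One can instead let a fading Hebbian trace evolve together with the neurons [3, 4].

Del Gaudio, Ghimenti and Ganguli [5] placed such a trace on top of a Hopfield matrix. Using dynamical mean-field theory and simulations, they found that a strong enough trace deforms the landscape like a trampoline and holds the network near a memory that it would otherwise leave. Hara and Kabashima [6] obtained related results in discrete time. In both works the trace preserves an overlap produced by the cue and the fixed synapses, and the number of memories remains proportional to $N$. Reference [5] closes by asking what plasticity does for dense memories, whether a sparser trace can stand in for plastic dense synapses, and what role noise plays.

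Can a pairwise trace change the power of $N$ in the number of memories that a dense network recalls? We prove that it can, provided that it is slow and strong and the neurons are noisy. We consider hetero-associative recall, where the cue sets a weight $w_\mu$ for each stored pattern but gives the neurons no initial overlap with the target. Normalize the weight of the target to one. When noise dominates crosstalk, the static network is limited by the *second* moment of the other weights, and fails once $\sum w_\mu^2\ge N$. The plastic network succeeds as long as their *fourth* moment satisfies $\sum w_\mu^4\le N^{1-\varepsilon}$, provided that $\sum w_\mu^2\le N^{n/2-\varepsilon}$ and that every competing weight is polynomially small. For key-addressed memories of high order, this nearly doubles the capacity exponent.

The closest mathematical work concerns tensor principal component analysis (PCA), where one pattern is hidden in a Gaussian tensor.

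- Power iteration and Langevin dynamics have their known thresholds at signal-to-noise ratio $N^{(n-2)/2}$, up to logarithms [7–9]. Diagonalizing an unfolding of the tensor works down to $N^{(n-2)/4}$ [7, 10], which is believed to be optimal among efficient algorithms.
- Biroli, Cammarota and Ricci-Tersenghi [11] proposed closing this gap by averaging over replicas. Wei, Damian and Lee [12] used time averages of the state and of its second moment.
- Das and Schramm [13] proved that Glauber and Langevin dynamics reach the lower threshold when combined with trajectory averaging and annealing.

We owe to these works the idea that the time-averaged fluctuations of a hot system reveal the signal. That Hebbian synapses extract principal components goes back to Oja [14].

In our setting, a single time-homogeneous rule does the averaging, extracts the direction, drives the neurons to it and holds them there. There is no restart, change of temperature or external readout. We follow this closed loop through its instability, which gives the critical strength and the recall time. Moreover, the disorder consists of other memories. This is the origin of the fourth-moment condition, and it turns the recovery threshold into a statement about storage capacity.

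Section II defines the model. Section III treats the network without plasticity. Section IV states the main theorem, derives the capacity and explains the mechanism. Section V discusses what remains open. The proofs are in the appendices.

## II. Model and dynamics

Fix $n\ge4$, and set $d=n-1$ and $D=\binom{N-1}{d}$. The network stores independent uniform patterns $\xi^0,\dots,\xi^P\in\{\pm1\}^N$. The target is $\xi=\xi^0$. Given outputs $\phi\in[-1,1]^N$, the fixed synapses produce the field

$$
F(\phi)=\beta\sum_{\mu=0}^Pw_\mu F^\mu(\phi),\qquad 
F^\mu_i(\phi)=\frac{\xi_i^\mu}{D}\sum_{|U|=d,\ i\notin U}\ \prod_{l\in U}\xi_l^\mu\phi_l . \tag{1}
$$

The weights do not depend on the patterns, and satisfy $w_0=1$ and $|w_\mu|\le1$. Since $F^0(\xi)=\xi$, the parameter $\beta>0$ is the field with which the target supports itself. We measure the competing memories by

$$
L_2=\sum_{\mu\ge1}w_\mu^2,\qquad L_4=\sum_{\mu\ge1}w_\mu^4,\qquad w_*=\max_{\mu\ge1}|w_\mu| .
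$$

The potentials $x(t)$, the outputs $\phi_i(t)=\tanh(\gamma x_i(t))$ and the trace $A(t)$ start from $x(0)=0$ and $A(0)=0$. They evolve according to

$$
x(t+1)=h(t)+z(t+1),\qquad h(t)=F(\phi(t))+A(t)\phi(t), \tag{2}
$$

$$
p\,[A_{il}(t+1)-A_{il}(t)]=-A_{il}(t)+\frac kN\,\phi_i(t+1)\phi_l(t+1)\qquad(i\ne l), \tag{3}
$$

with $A_{ii}=0$. The $z_i(t)$ are independent standard Gaussians, so increasing $\beta$ makes the noise weaker relative to the fixed synapses. The gain $\gamma>0$ is fixed. Equation (3) is the plasticity rule of [5] in discrete time and without self-couplings, with strength $k\ge0$ and timescale $p$. Recall is measured by the overlap $m(t)=\xi\cdot\phi(t)/N$.

Our main example is the *key-addressed memory*. Each pattern is stored together with an independent uniform key $\zeta^\mu\in\{\pm1\}^N$. The Hebbian synapses have $j\ge1$ additional inputs from the key layer, and all pairs are stored with equal strength. The key layer is clamped to a cue $\hat\zeta\in\{\pm1\}^N$. This is a corrupted copy of $\zeta^0$, independent of the other keys and of the patterns, whose overlap $m_c=\zeta^0\cdot\hat\zeta/N$ is bounded below by a positive constant. The field is then $\beta_0\sum_\mu(\zeta^\mu\cdot\hat\zeta/N)^jF^\mu$. This is Eq. (1) with

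$$
\beta=\beta_0m_c^j,\qquad w_\mu=\Big(\frac{\zeta^\mu\cdot\hat\zeta}{Nm_c}\Big)^j . \tag{4}
$$

Input-dependent weights of this kind were studied for pairwise networks in [15].

Throughout, $\varepsilon\in(0,\frac12)$ is fixed, and $P$ and $p$ are at most a fixed power of $N$. A quantity is *negligible* if it is smaller than every inverse power of $N$. An event holds *with overwhelming probability* if its complement has negligible probability.

## III. Failure of recall without plasticity

When the outputs are driven by the noise, the crosstalk on a neuron has variance of order $\beta^2L_2/N^{n-1}$. The overlap fluctuates on the scale $N^{-1/2}$, and the target returns a field $\beta m^{n-1}$. To amplify such a fluctuation one needs $\beta^2$ of order $N^{n-2}$. If $L_2\ge N$, this is incompatible with keeping the crosstalk well below the noise. Our first result shows that waiting does not help.

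**Theorem 1.** *Let $k=0$, and let $\beta$ depend on $N$ in any way such that*

$$
\beta^2(N+L_2)\le N^{n-1-\varepsilon}. \tag{5}
$$

*There is $c>0$ such that, with overwhelming probability, $|m(t)|\le N^{-1/3}$ for all $t\le\exp(N^c)$.*

The proof is in App. C. For $L_2\ge N$, condition (5) says only that the noise exceeds the crosstalk by a power of $N$.

## IV. Plastic retrieval

### A. Critical strength and recall time

For a standard Gaussian $Z$, let

$$
\psi(y)=\mathbb E\tanh\gamma(y+Z),\qquad \chi=\psi'(0),\qquad q=\mathbb E\tanh^2\gamma Z .
$$

Define a critical strength and, for $K=k/k_c>1$, a recall time:

$$
k_c=\frac{\sqrt{ND}}{2\beta\chi^2q^{n/2}},\qquad 
T_*=\frac{2p\,\arccos(-1/K)}{\sqrt{K^2-1}} . \tag{6}
$$

**Theorem 2.** *Let $\beta$ lie in a fixed compact subset of $(0,\infty)$. Suppose that*

$$
L_4\le N^{1-\varepsilon},\qquad L_2\le N^{n/2-\varepsilon},\qquad w_*\le N^{-\varepsilon},\qquad p\ge N^n(k+k_c)^2 . \tag{7}
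$$

*For every $\delta>0$ there is $c>0$ such that the following hold with overwhelming probability.*

*(a) If $k\le(1-\delta)k_c$, then $|m(t)|\le N^{-1/3}$ for all $t\le\exp(N^c)$.*

*(b) If $k\ge(1+\delta)k_c$, then $|m(t)|\le N^{-1/3}$ for all $t\le(1-\delta)T_*$, and*

$$
|m(t)|\ge1-\delta\qquad\text{for all }(1+\delta)T_*\le t\le e^{cN}.
$$

The critical strength is of order $N^{n/2}$. With $k=2k_c$ and the smallest admissible $p$, recall takes of order $N^{2n}$ steps. No tuning is needed: any larger polynomial $k$ works if $p$ is increased as in Eq. (7). Neither $k_c$ nor $T_*$ depends on the load.

### B. Storage capacity

**Corollary.** *Consider the key-addressed memory. With overwhelming probability, the following hold for every stored pattern, each tested with its own cue.*

*(i) Let $k=0$, $P\ge N^{j+1}$ and $\beta_0^2P\le N^{n+j-1-\varepsilon}$, so that the noise dominates the crosstalk. Then the overlap stays below $N^{-1/3}$ for a time $\exp(N^c)$.*

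*(ii) Let $\beta_0$ be fixed, and let*

$$
P\le N^{\min(2j+1,\ j+n/2)-\varepsilon}.
$$

*If $k\ge(1+\delta)k_c$ and $p\ge N^n(k+k_c)^2$, then the pattern is recalled as in Theorem 2(b).*

*Proof.* By Hoeffding's inequality, $w_*\le(N^{-1/2}\log N)^j$ with overwhelming probability. Also $L_2\le Pw_*^2$ and $L_4\le Pw_*^4$. Hence Eq. (5) holds in case (i), and Eq. (7) holds in case (ii), with $\varepsilon/2$ in place of $\varepsilon$. Condition on the keys and the cue, apply the theorems, and take a union bound over the targets. ∎

For $n\ge2j+2$ the exponent rises from at most $j+1$ to at least $2j+1$. The added synapses number only $O(N^2)$, and they are empty when recall begins.

Theorem 2 also covers an ungated dense memory in which one pattern is stored $w$ times more strongly than the rest. That pattern is recalled with no cue at all if

$$
w^2\ge N^\varepsilon\big(1+\sqrt{P/N}+P/N^{n/2}\big).
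$$

Theorem 1 rules out recall by the noise-dominated static network whenever $w^2\le P/N$. For $P\ge N^{n-1}$, our condition says that the signal-to-noise ratio $(w^2N^{n-1}/P)^{1/2}$ exceeds $N^{(n-2)/4}$ by a small power of $N$. This is the spectral threshold of tensor PCA.

### C. How the trampoline finds the memory

We now outline the proof. Let $v=\xi/\sqrt N$ and

$$
\sigma^2=q^{n-2}\beta^2N/D . \tag{8}
$$

At first the outputs are nearly independent, and each memory produces a small fluctuating field along its own direction. The covariance of these fields is quadratic in the weights. Its off-diagonal part is approximately

$$
\frac{q\sigma^2}{N}\sum_\mu w_\mu^2\,\xi_i^\mu\xi_l^\mu .
$$

This is a Hopfield matrix with *squared* weights, and the target dominates it when $L_4\ll N$. The products of fields from different memories are smaller than the target term when $L_2\ll N^{n/2}$.

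The trace accumulates this covariance, so that $A\approx a\,vv^T$. It then generates fluctuations of its own along $v$, which it also accumulates. The result is the Riccati equation

$$
p\,\dot a=-a+\frac{K}{2\sigma}\,(\sigma^2+a^2). \tag{9}
$$

For $K<1$ this equation has a stable fixed point below $\sigma$. At $K=1$ the fixed point disappears in a saddle-node bifurcation. For $K>1$ the solution blows up at time $T_*$.

Just before $T_*$, the coefficient $a$ becomes of order one while the rest of the trace is still small. The neurons then condense along $\pm\xi$. From that point the trampoline acts as in [5], deepening the well around the state that the network occupies.

## V. Outlook

A pairwise trace can extract a memory that the fixed synapses do not approach even transiently, and the gain in capacity is a power of $N$. Three questions remain open.

First, we have not proved that the exponent in the corollary is the largest one for the plastic network. Nor does Theorem 1 cover noise comparable to or weaker than the crosstalk, although the results of [8, 9] suggest the same static threshold there.

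Second, our trace is slow compared with the neurons, unlike that of [5]. We have not optimized the condition on $p$. A faster trace would store its own sampling noise, so one expects a tradeoff between speed and capacity.

Third, the proof uses that the total crosstalk $|F|^2$ is small before ignition. For $n=3$ this fails throughout the range of loads where plasticity could help. We also make no claim about auto-associative recall from a macroscopic initial overlap.

## Appendix A: Conventions and standard inequalities

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The map $\mathrm{od}$ sets the diagonal of a matrix to zero. It at most doubles $\|\cdot\|$ and does not increase $\|\cdot\|_F$. Constants $c,C$ depend only on the fixed parameters, $N$ is large, and $X\lesssim Y$ means $X\le(\log N)^CY$. Under $\mathbb P_0$ and $\mathbb E_0$, the patterns are fixed and $\phi=\tanh\gamma z$ with $z$ standard Gaussian.

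Besides the Azuma–Hoeffding and Gaussian Poincaré inequalities, we use the following.

*Bernstein's inequality* [16]. Let the $X_\mu$ be independent, with $\mathbb E|X_\mu|^r\le r!\,V_\mu S^{r-2}$ for all integers $r\ge2$. Then, with probability at least $1-2e^{-t}$,

$$
\Big|\sum_\mu(X_\mu-\mathbb EX_\mu)\Big|\le C\Big(\sqrt{t\textstyle\sum_\mu V_\mu}+St\Big).
$$

*Bonami's inequality* [17]. Let $f$ be a vector-valued multilinear polynomial of degree at most $n$ in independent signs. Then $\|f\|_{L^r}\le r^{n/2}\|f\|_{L^2}$ for $r\ge2$. Conditioning on the $|\phi_i|$ gives the same bound, up to a constant, for multilinear polynomials in $\phi$ under $\mathbb P_0$. Hence

$$
\mathbb P_0\big(|f|>t\|f\|_{L^2}\big)\le C\exp(-ct^{2/n}). \tag{A1}
$$

*Matrix Rosenthal inequality* ([18], Theorem A.1, after symmetrization and Hermitian dilation). Let $Z_\mu$ be polynomially many independent centered matrices of polynomial size, and let $r=\log^2N$. Write $\|Z\|_r=(\mathbb E\|Z\|^r)^{1/r}$. Then

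$$
\Big\|\sum Z_\mu\Big\|_r\lesssim\Big\|\sum\mathbb EZ_\mu Z_\mu^T\Big\|^{1/2}+\Big\|\sum\mathbb EZ_\mu^TZ_\mu\Big\|^{1/2}+\max_\mu\|Z_\mu\|_r . \tag{A2}
$$

By Markov's inequality, $\|Z\|\le e\|Z\|_r$ with overwhelming probability.

We call a law of the potentials *tame* if its density $\rho$ with respect to the standard Gaussian satisfies $\mathbb E_0\rho^2\le e$. The law $\mathcal N(h,I)$ is tame when $|h|\le1$. By Cauchy–Schwarz, an event has probability at most $(e\,\mathbb P_0)^{1/2}$ under a tame law. For fixed $r$, the $L^r$ norm under a tame law of a polynomial as above is at most $C(\mathbb E_0|f|^2)^{1/2}$.

## Appendix B: Properties of the fixed synapses

Fix a smooth function $\Theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Set $F_R^\mu(u)=\Theta(\xi^\mu\cdot u/R)\,F^\mu(u)$. For $R=N$ the cutoff has no effect on the cube $[-1,1]^N$.

**Lemma 1.** *Let $N^{1/2+\delta_0}\le R\le N$ with $\delta_0>0$ fixed. Then $|F_R^\mu|\le C\sqrt N(R/N)^d$ on the cube. For deterministic $c_\mu\in[-1,1]$, with overwhelming probability, the map $\sum_\mu c_\mu F_R^\mu$ is Lipschitz on the cube with constant at most*

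$$
C\log N\,\Big[N^{-d/2}\big(\textstyle\sum_\mu c_\mu^2\big)^{1/2}+(R/N)^{n-2}\max_\mu|c_\mu|\Big].
$$

*Proof.* We have $F^\mu=\nabla H$, where $DH(u)$ is the $n$-th elementary symmetric polynomial in the numbers $\xi_i^\mu u_i$. By Newton's identities, $DH$ is a fixed linear combination of products $s_{r_1}s_{r_2}\cdots$ with $r_1+r_2+\dots=n$, where $s_r=\sum_i(\xi_i^\mu u_i)^r$.

Let $y,y'$ be unit vectors, and set

$$
S=|\xi^\mu\cdot u|+\sqrt N,\qquad W_y=1+|\xi^\mu\cdot y| .
$$

Then $|s_r|\le S^r$ and $|\partial_ys_r|\le rS^{r-1}W_y$. Also $\partial_y\partial_{y'}s_1=0$, and $|\partial_y\partial_{y'}s_r|\le r^2$ for $r\ge2$. Therefore

$$
|\partial_yH|\le CN^{-d}S^{d}W_y,\qquad|\partial_y\partial_{y'}H|\le CN^{-d}S^{n-2}W_yW_{y'} . \tag{B1}
$$

On the support of the cutoff, $S\le3R$. Since $W_y\le2\sqrt N$, the first claim follows.

Now let $X_\mu=y'\cdot\partial_yF_R^\mu(u)$. By Eq. (B1),

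$$
|X_\mu|\le CN^{-d}\min(S,3R)^{n-2}W_yW_{y'} .
$$

The variables $S/\sqrt N$, $W_y$ and $W_{y'}$ are sub-Gaussian, so

$$
\mathbb E|X_\mu|^r\le r!\,CN^{-n}\,(CR^{n-2}N^{-d})^{r-2}.
$$

The mean of $X_\mu$ is negligible. Indeed, $\partial_y\partial_{y'}H$ has mean zero, and it differs from $X_\mu$ only on the negligible event $|\xi^\mu\cdot u|>R$.

Bernstein's inequality with $t=C'N\log N$ now bounds $|\sum c_\mu X_\mu|$ by the stated quantity. The $X_\mu$ are Lipschitz in $(u,y,y')$ with polynomial constants. A union bound over a net of $e^{O(N\log N)}$ points, with $C'$ large, finishes the proof. ∎

For the rest of this appendix, and in Apps. D and E, we assume the hypotheses of Theorem 2. Let $G=F-\beta F^0$ be the crosstalk, and set

$$
\eta=N^{-\varepsilon/4},\qquad b^2=\eta^2\sigma .
$$

Since $\sigma$ is of order $N^{1-n/2}$ and $n\ge4$, we have $\sqrt N\,b\le C\eta$.

**Lemma 2.** *With overwhelming probability over the patterns, the following hold.*

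*(i) The matrices $\Sigma=\mathbb E_0FF^T$ and $\mathbb E_0GG^T$ have norm at most $b^2$, and $\|\mathrm{od}\,\Sigma-q\sigma^2vv^T\|\le\eta\sigma^2$.*

*(ii) On the cube, $G$ is $\eta$-Lipschitz and $F$ is $C$-Lipschitz.*

*(iii) Outside an event of negligible $\mathbb P_0$-probability, $F(\phi)$ coincides with a $b$-Lipschitz function of $\phi$.*

*Proof.* Part (ii) follows from Lemma 1 with $R=N$, together with Eq. (B1) for $F^0$. Part (iii) follows from Lemma 1 with $R=N^{5/8}$, because by Hoeffding's inequality the cutoffs act with negligible $\mathbb P_0$-probability.

For (i), let $X_\mu$ be the matrix with rows indexed by neurons $i$ and columns by $d$-sets $U$, with entries $\mathbf 1_{i\notin U}\prod_{l\in U\cup\{i\}}\xi_l^\mu$. For a set $I$ of patterns let $T_I=\sum_{\mu\in I}w_\mu X_\mu$, and let $T$ be the full sum. Then

$$
\Sigma=\frac{q\sigma^2}{ND}\,TT^T .
$$

Distinct monomials in $\xi^\mu$ are orthonormal, and each occurs $n$ times in $X_\mu$. Thus

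$$
\mathbb E(y^TX_\mu y')^2\le n|y|^2|y'|^2\qquad\text{for all deterministic }y,y' . \tag{B2}
$$

Also $\|X_\mu\|\le\sqrt{ND}$. Equation (A2) therefore gives $\|T_I\|_r^2\lesssim D(L_2+N)$ for every $I$. Both covariance matrices then have norm $\lesssim(L_2+N)/D\le C\sigma N^{-\varepsilon}$, which proves the first claim.

Next consider the terms $\mu=\nu$ of $TT^T$. We have

$$
\mathrm{od}\,X_\mu X_\mu^T=\tbinom{N-2}{d}\,\big(\xi^\mu\xi^{\mu T}-I\big).
$$

The target contributes $ND\,[vv^T+O(1/N)]$. By Eq. (A2), the other patterns contribute a matrix of norm

$$
\lesssim D\big(\sqrt{NL_4}+Nw_*^2\big)\le2ND\,N^{-\varepsilon/2}.
$$

The sum of the terms $\mu\ne\nu$ is four times the average of $T_IT_{I^c}^T$ over all subsets $I$. Fix $I$ and condition on $T'=T_{I^c}$. By Eq. (B2), both variance matrices of $X_\mu T'^T$ have norm at most $nN\|T'\|^2$, and $\mathbb E\|X_\mu T'^T\|_F^2\le nN^2\|T'\|^2$. Bonami's inequality and Eq. (A2) give

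$$
\|T_IT'^T\|_r\lesssim\sqrt{N(L_2+N)}\;\|T'\|_r\lesssim\sqrt{ND}\,(L_2+N)\le C\,ND\,N^{-\varepsilon}.
$$

Averaging over $I$ preserves this bound. Adding the three contributions proves (i). ∎

## Appendix C: Proof of Theorem 1

Let $\delta_0=\varepsilon/4n$, $R=N^{1/2+\delta_0}$ and $F_R=\beta\sum_\mu w_\mu F_R^\mu$. By Lemma 1 and Eq. (5), $\beta|F_R^\mu|\le\frac12$ on the cube. With overwhelming probability, $F_R$ is also $\frac1{2\gamma}$-Lipschitz.

Let $\tilde x$ be the trajectory driven by $F_R$, and let $x^\mu$ be the trajectory driven by $F_R-\beta w_\mu F_R^\mu$. Use the same noise for all of them. Then

$$
|\tilde x(t+1)-x^\mu(t+1)|\le\tfrac12|\tilde x(t)-x^\mu(t)|+\tfrac12 ,
$$

so $|\tilde x(t)-x^\mu(t)|\le1$ for all $t$ and $\mu$.

The trajectory $x^\mu$ is independent of $\xi^\mu$. By Hoeffding's inequality and a union bound, with overwhelming probability its outputs satisfy $|\xi^\mu\cdot\phi^\mu(t)|\le R/2$ for all $\mu$ and all $t\le\exp(N^{\delta_0})$. At these times

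$$
|\xi^\mu\cdot\tilde\phi(t)|\le R/2+\gamma\sqrt N\le R .
$$

The cutoffs therefore never act. So $\tilde x$ is the true trajectory, and $|m(t)|\le R/N\le N^{-1/3}$. ∎

## Appendix D: Mean drift of the trace

From now on, fix patterns that satisfy Lemma 2. Set

$$
a_0=e^{-\sqrt{\log N}},\qquad\eta'=\eta\log^2N .
$$

Thus $a_0=N^{-o(1)}$, while $a_0$ is smaller than every inverse power of $\log N$. For a symmetric matrix $X$, let $\Pi X=X-(v^TXv)\,vv^T$.

**Lemma 3.** *Let $A$ be symmetric, with $a=v^TAv$, $B=\Pi A$ and $\ell=\sigma+|a|$. Assume that $|a|\le2a_0$, $\|B\|\le\eta'\ell$ and $\|B\|_F\le\eta'$. Given a vector $h_0$ with $|h_0|\le1$, run two steps with $A$ frozen:*

$$
\phi'=\tanh\gamma(h_0+z'),\quad h'=F(\phi')+A\phi',\qquad\phi=\tanh\gamma(h'+z),\quad h=F(\phi)+A\phi .
$$

*Then $\Phi=\mathrm{od}\,\mathbb E\,\psi(h)\psi(h)^T$ satisfies*

$$
v^T\Phi v=\chi^2q\,(\sigma^2+a^2)(1+O(a_0)),
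$$

$$
\|\Pi\Phi\|\le\chi^2q\,|a|\,\|B\|+C\eta\ell^2,\qquad\|\Pi\Phi\|_F\le C\eta\ell .
$$

*Proof.* Put $\nu=b+\|A\|$. We have $\|A\|\le2\ell$, $\|A\|_F\le3a_0$ and $\nu\le Ca_0$. Every row of $A$ has length at most $\iota=2\eta'\ell$.

Call a matrix *small* if its operator norm is $O(\eta\ell^2)$ and its Frobenius norm is $O(\eta\ell)$. Since $b^2=\eta^2\sigma$ and $\sqrt Nb\le C\eta$, a matrix is small whenever its operator norm is at most

$$
(\log N)^Cb^4+Cb^2\|A\|+Cb\|A\|^2 . \tag{D1}
$$

The error in Lemma 2(i) is also small.

*Step 1: the law of the potentials.* Under $\mathbb P_0$, the field $F(\phi)+A\phi$ has second-moment matrix $\Sigma_0=\Sigma+qA^2$. It satisfies

$$
\operatorname{tr}\Sigma_0\le Ca_0^2,\qquad\|\Sigma_0\|\le\nu^2,\qquad\|\Sigma_0\|_F\le\sqrt Nb^2+\|A\|\|A\|_F\le\nu .
$$

The law of $h_0+z'$ is tame. By Eq. (A1), the event $|h'|>1$ has negligible probability. We set $h'=0$ on that event, which changes $\Phi$ negligibly.

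Let $h''$ be an independent copy of $h'$, and let $\Sigma'=\mathbb Eh'h'^T$. Tameness gives $\|\Sigma'\|\le C\nu^2$. Applying it first to $h''$ and then to $h'$ gives

$$
\mathbb E(h'\cdot h'')^4\le C\,\mathbb E|\Sigma_0^{1/2}h'|^4\le C\|\Sigma_0\|_F^4\le C\nu^4 .
$$

The density of $h'+z$ is $\rho(y)=\mathbb E\exp(h'\cdot y-|h'|^2/2)$. It is tame, since $\mathbb E_0\rho^2=\mathbb Ee^{h'\cdot h''}\le e$. Its Hermite components $\rho_r$ satisfy

$$
\mathbb E_0\rho_r^2=\frac{\mathbb E(h'\cdot h'')^r}{r!},\qquad\rho_2(y)=\tfrac12\big(y^T\Sigma'y-\operatorname{tr}\Sigma'\big).
$$

Using $|\mathbb Eh'|^2\le\|\Sigma'\|$ and $|h'\cdot h''|\le1$, we obtain

$$
\|\rho-1\|_{L^2}\le C\nu,\qquad\Big\|\sum_{r\ge4}\rho_r\Big\|_{L^2}\le C\nu^2 . \tag{D2}
$$

*Step 2: second moments of the field.* Let $Q=\mathbb E\phi\phi^T$. We have $\mathbb E_0\phi\phi^T=qI$ and $\mathbb E_0F\phi^T=0$. Equation (D2) and Bonami's inequality then give

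$$
\|Q-qI\|\le C\nu,\qquad\|\mathbb EF\phi^T\|\le C\nu b .
$$

For $\mathbb EFF^T$ we need one more power of $\nu$. Take a unit vector $u$ and let $f=u\cdot F$, so that $\mathbb E_0f^2\le b^2$. The function $f^2$ is even, so the odd components of $\rho$ do not contribute to $\mathbb E_0\rho f^2$. The components with $r\ge4$ contribute at most $C\nu^2b^2$. For $r=2$, Gaussian integration by parts gives

$$
\mathbb E_0\rho_2f^2=\mathbb E_0\,\nabla f^T\Sigma'\nabla f+\sum_{i,l}\Sigma'_{il}\,\mathbb E_0f\,\partial_i\partial_lf ,
$$

where the derivatives are taken with respect to the potentials.

Each monomial of $f$ is odd in exactly $d$ coordinates. For $i\ne l$, each term of $\partial_i\partial_lf$ is odd in exactly $d-2$ coordinates, so these expectations vanish. Now let $f_i$ be the coefficient of $\phi_i$ in $f$. Both $\mathbb E_0(\partial_if)^2$ and $|\mathbb E_0f\partial_i^2f|$ are at most $C\,\mathbb E_0f_i^2$. Moreover $\sum_i\mathbb E_0f_i^2=(d/q)\,\mathbb E_0f^2$.

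Hence $\|\mathbb EFF^T-\Sigma\|\le C\nu^2b^2$. By criterion (D1),

$$
\mathbb Ehh^T=\Sigma+AQA+\text{small}. \tag{D3}
$$

*Step 3: the nonlinearity.* Let $\tilde\psi(y)=\psi(y)-\chi y$, so that $|\tilde\psi'(y)|\le Cy^2$. Write

$$
\psi(h)=\chi h+\tilde\psi(F)+g,\qquad g=\tilde\psi(h)-\tilde\psi(F).
$$

Applying the moment bounds to each coordinate gives

$$
\|\tilde\psi(F)\|_{L^4}\le C\sqrt Nb^3,\qquad\|g\|_{L^2}\le C(b+\iota)^2\|A\|_F .
$$

Any two random vectors satisfy $\|\mathbb EUW^T\|_F\le\|U\|_{L^2}\|\mathbb EWW^T\|^{1/2}$. Also

$$
\nu\|A\|_F\le\big(\sqrt Nb+\|A\|_F\big)\|A\|\le\ell .
$$

So the terms of $\mathbb E\psi(h)\psi(h)^T$ that contain $g$ have Frobenius norm at most $C(b+\iota)^2\ell\le C\eta\ell^2$.

The matrices $\mathbb E\tilde\psi(F)\tilde\psi(F)^T$ and $\mathbb E\tilde\psi(F)(A\phi)^T$ have norms at most $CNb^6$ and $C\sqrt Nb^3\|A\|$. Both satisfy (D1).

It remains to bound $\mathbb E\tilde\psi(F)F^T$. By Eq. (D2), replacing $\mathbb E$ by $\mathbb E_0$ costs $C\nu\sqrt Nb^4$, which satisfies (D1). By Lemma 2(iii) and the Poincaré inequality, every unit vector $u$ satisfies

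$$
\mathrm{Var}_0\big(u\cdot\tilde\psi(F)\big)\le Cb^2\,\mathbb E_0\max_iF_i^4+\text{negligible}\lesssim b^6 .
$$

Since $\mathbb E_0F=0$, it follows that $\|\mathbb E_0\tilde\psi(F)F^T\|\lesssim b^4$. Thus $\mathbb E\psi(h)\psi(h)^T-\chi^2\mathbb Ehh^T$ is small.

*Step 4: conclusion.* The diagonal of $AQA$ has operator norm at most $C\iota^2$ and Frobenius norm at most $C\iota\|A\|_F$, so it is small. The matrices $BQB$ and $a\,vv^T(Q-qI)B$ are small as well. Combining this with Eq. (D3) and Lemma 2(i),

$$
\chi^{-2}\Phi=\big(q\sigma^2+a^2\,v^TQv\big)\,vv^T+qa\,\big(vv^TB+Bvv^T\big)+\text{small}.
$$

Because $Bv\perp v$, the matrix $vv^TB+Bvv^T$ is fixed by $\Pi$, has rank at most two, and has norm $|Bv|\le\|B\|$. The three estimates follow. ∎

## Appendix E: Proof of Theorem 2

Write $\kappa=k/N$ and $\kappa'=\kappa\chi^2q$. By Eqs. (6) and (8), $\kappa'=K/2\sigma$. Let $\mathcal F_t$ be generated by the noise up to time $t$. Then

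$$
\mathbb E\big[\mathrm{od}\,\phi(t+1)\phi(t+1)^T\,\big|\,\mathcal F_t\big]=\mathrm{od}\,\psi(h(t))\psi(h(t))^T .
$$

Since $\|A(t)\|_F\le k$, one step changes $A$ by at most $2k/p$ in Frobenius norm.

### 1. Removing the fluctuations

For $t\ge2$ let $\Phi_t=\mathbb E[\mathrm{od}\,\phi(t+1)\phi(t+1)^T\mid\mathcal F_{t-2}]$, and let $\Phi_0=\Phi_1=0$. Define

$$
\bar A(t+1)=(1-1/p)\,\bar A(t)+\kappa\Phi_t/p,\qquad\bar A(0)=0 .
$$

Fix $t$ and sort the earlier times modulo $3$. Apart from the first two steps, each entry of $A(t)-\bar A(t)$ is then a sum of three martingales. Their increments have deterministic bounds whose squares sum to at most $4\kappa^2/p$. By Azuma's inequality and Eq. (7), with overwhelming probability,

$$
\|A(t)-\bar A(t)\|_F\le Ck\sqrt{N/p}\le C\sigma/\sqrt N\qquad\text{for all }t\le e^{cN}. \tag{E1}
$$

In Secs. 1–3 of this appendix, $a$, $B$ and $\ell$ refer to $\bar A(t)$. Call a time $t$ *regular* if

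$$
|h(t)|\le1,\qquad0\le a\le a_0,\qquad\|B\|\le\eta'\ell/2,\qquad\|B\|_F\le\eta'/2 .
$$

Time $0$ is regular. Suppose that all times up to $t$ are regular. This has two consequences.

First, $x(t+1)$ is tame given $\mathcal F_t$. Apply Eq. (A1) to $F(\phi)+A(t)\phi$ and to $m$. It follows that $|h(t+1)|\le1$ and $|m(t+1)|\le N^{-1/3}$, except with probability

$$
C\exp\big[-c\,(\eta+\|A(t)\|_F)^{-2/n}\big]. \tag{E2}
$$

Second, for $t\ge2$, Lemma 3 applies to $A(t-2)$ and $h_0=h(t-2)$, by Eq. (E1). Since $F$ is $C$-Lipschitz, freezing the trace at $A(t-2)$ changes $\Phi_t$ by at most $CNk/p\le\eta\sigma^2$ in Frobenius norm. Passing from $A(t-2)$ to $\bar A(t)$ in the conclusions of the lemma changes only the constants. The one-step increments therefore satisfy

$$
\begin{aligned}
p\,\Delta a&=-a+\kappa'(\sigma^2+a^2)(1+O(a_0)),\\
p\,\Delta\|B\|&\le(\kappa'a-1)\|B\|+C\kappa'\eta\ell^2,\\
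p\,\Delta\|B\|_F&\le C\kappa'\eta\ell .
\end{aligned}\tag{E3}
$$

### 2. Below the critical strength

Let $K\le1-\delta$. The first line of Eq. (E3) preserves the interval $0\le a\le\sigma$. On that interval $\kappa'a\le\frac12$, so the second line gives $\|B\|\le C\eta\sigma$. Hence $\|B\|_F\le\sqrt N\|B\|\le\eta$ and $\|A\|_F\le C\eta$.

Regularity can thus be lost only through the event in Eq. (E2), whose probability is now stretched-exponentially small. A union bound over times proves part (a).

### 3. Growth of the trace

Let $K\ge1+\delta$. Since $a\le\kappa'(\sigma^2+a^2)/K$, we have

$$
c\,\kappa'\ell^2\le p\,\Delta\ell\le C\kappa'\ell^2 .
$$

In particular $\ell$ increases, with relative increments $o(1)$. Comparing sums with integrals, over the initial stretch of regular times,

$$
\sum_t\frac{\kappa'\sigma}{p}\le C,\qquad\sum_t\frac{\kappa'\ell}{p}\le C\log N . \tag{E4}
$$

The third line of Eq. (E3) now gives $\|B\|_F\le C\eta\log N$.

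For the operator norm we use that $B$ grows essentially no faster than $\ell$. From $\sigma^2+a^2\ge(a-\sigma)\ell$ we get

$$
p\,\Delta\ell\ge\big[\kappa'a-1-\kappa'(\sigma+Ca_0\ell)\big]\,\ell .
$$

The ratio $\varrho=\|B\|/\ell$ therefore obeys

$$
p\,\Delta\varrho\le2\kappa'(\sigma+Ca_0\ell)\,\varrho+C\kappa'\eta\ell .
$$

Since $a_0\log N\to0$, Eq. (E4) and Gronwall's inequality give $\varrho\le C\eta\log N$.

Both bounds on $B$ are stronger than regularity requires, and the probability (E2) is negligible. So, with overwhelming probability, all times are regular until the first time $t_1$ at which $a>a_0$. Up to that time, $|m(t)|\le N^{-1/3}$. Since $a_0/\sigma\to\infty$, the first line of Eq. (E3), with the substitution $a=\sigma u$, gives

$$
t_1=(1+o(1))\,p\int_0^\infty\frac{2\,du}{K(1+u^2)-2u}=(1+o(1))\,T_* .
$$

### 4. Ignition

Fix a large constant $L\ge2\beta$. In this section $c$ and $C$ may depend on $L$. Divide the time after $t_1$ into blocks of $M=N^4$ steps. Within a block, $A$ changes by at most $2kM/p\le CN^{-2}$.

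Write $A=a\,vv^T+B$ at the start of a block, with $B=\Pi A$, and set $\omega=\|B\|_F+\eta$. Assume that

$$
a_0/2\le a\le L+1,\qquad\omega\le\sqrt\eta . \tag{E5}
$$

This holds for the first block, where $\omega\le2\eta'$. For $t$ in the block, define

$$
c_t=a\,m(t)+\beta m(t)^d,\qquad e_t=h(t)-c_t\xi,\qquad Y_t=\sqrt N\,\psi(c_t).
$$

Comparing sampling with and without replacement gives $F_i^0(\phi)=\xi_i\,[m^d+O(1/N)]$. Thus $e_t$ is within $CN^{-1/2}$ of $B\phi(t)+G(\phi(t))$. Moreover, $\psi$ is $\gamma$-Lipschitz, and $\psi(y)/y$ is bounded below on compact sets. Hence

$$
|h(t)|\le C|Y_t|+|e_t|,\qquad|\psi(h(t))-Y_tv|\le\gamma|e_t| . \tag{E6}
$$

Let $\langle\cdot\rangle$ denote the average over the block. Each scalar averaged below is $O(N)$, and each matrix entry is $O(1)$. By Azuma's inequality, replacing the terms by their conditional expectations changes the average by $O(N^{-1/2})$, except with probability $e^{-cN}$. For matrices this error is in Frobenius norm. Shifting time by one step costs less.

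*The remainder.* Let $\phi^z=\tanh\gamma z(t+1)$. By Lemma 2(ii),

$$
|e_{t+1}|\le|B\phi^z+G(\phi^z)|+\gamma\omega|h(t)|+CN^{-1/2}.
$$

The first term has second moment at most $C\omega^2$, by Lemma 2(i). Squaring, averaging and using Eq. (E6) gives

$$
\langle|e|^2\rangle\le C\omega^2\big(1+\langle Y^2\rangle\big). \tag{E7}
$$

*The signal.* Suppose $|h(t)|\le1$. By the central limit theorem under $\mathbb P_0$ and tameness, $\sqrt N|m(t+1)|$ lies in a fixed compact subset of $(0,\infty)$ with conditional probability at least $\frac12$. On that event $|Y_{t+1}|\ge ca$. Hence, whatever the value of $h(t)$,

$$
\mathbb E\big[Y_{t+1}^2\,\big|\,\mathcal F_t\big]\ge ca^2\big(1-|h(t)|^2\big).
$$

Averaging, and using Eqs. (E6) and (E7), we obtain

$$
\langle Y^2\rangle\ge ca^2,\qquad\langle|e|^2\rangle\le C(\omega/a)^2\langle Y^2\rangle .
$$

*The increment.* Equation (E6) and the Cauchy–Schwarz inequality now give, in Frobenius norm,

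$$
\mathrm{od}\,\langle\phi\phi^T\rangle=\langle Y^2\rangle\,\big[vv^T+O(\omega/a)\big]. \tag{E8}
$$

The decay term in Eq. (3) fits into the same error, since $\|A\|_F/\kappa\le C/N$. Over one block, therefore,

$$
\Delta a=(1+o(1))\frac{\kappa M}{p}\langle Y^2\rangle\ge\frac{c\,\kappa Ma^2}{p},\qquad\Delta\omega\le C\omega\,\frac{\Delta a}{a}.
$$

It follows that $\omega\le C\eta'a_0^{-C}=\eta N^{o(1)}$. So Eq. (E5) persists up to and including the first block that starts with $a\ge L$. That block ends within $Cp/(\kappa a_0)$ steps of $t_1$. This is $o(T_*)$, because $T_*\ge\pi p/K\ge cp/(\kappa\sigma)$.

*Condensation.* In that last block, $|c_t|\ge L|m(t)|/2$. Suppose that $|c_t|<1$ throughout it. Then $|Y_t|\ge c_0L\,|v\cdot\phi(t)|$, where $c_0>0$ does not depend on $L$. On the other hand, Eq. (E8) gives $\langle(v\cdot\phi)^2\rangle\ge(1-o(1))\langle Y^2\rangle$. Since $\langle Y^2\rangle>0$, these two bounds are contradictory for large $L$.

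Hence $|c_t|\ge1$ at some time $t$ of the block. We also have $|e_t|\le C\omega\sqrt N$, so Hoeffding's inequality gives $m(t+1)=\psi(c_t)+o(1)$. Apply this twice. At the time $t_2=t+2=(1+o(1))T_*$, we have

$$
|m(t_2)|\ge\psi\big(L\psi(1)/4\big)-o(1),
$$

$$
A(t_2)=a_2\,vv^T+B_2,\qquad a_2=L+o(1),\qquad\|B_2\|\le1 . \tag{E9}
$$

### 5. Trapping

Let $\theta=\min(\delta/3,\,1/100)$. Below we use only the size of $F$, so we may replace $\xi$ by $-\xi$ and assume $m(t_2)>0$.

Call neuron $i$ *wrong* at time $s$ if $\xi_i\phi_i(s)<1-\theta$, and let $I_i(s)$ be the indicator of this event. For large $L$, at most $\theta N$ neurons are wrong at time $t_2$. We show by induction that this remains true. We work on the event that $|z(t)|^2\le2N$ for all $t\le e^{cN}$, which has overwhelming probability.

For $t\ge t_2$, Eq. (3) gives

$$
A(t)=(1-1/p)^{t-t_2}A(t_2)+\frac1N\sum_{t_2<s\le t}\lambda_{t,s}\,\mathrm{od}\,\phi(s)\phi(s)^T,\qquad\lambda_{t,s}=\frac kp\,(1-1/p)^{t-s}.
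$$

Define the depth of the well, and the fraction of it that was written while neuron $i$ was wrong:

$$
g(t)=(1-1/p)^{t-t_2}a_2+\sum_s\lambda_{t,s},\qquad u_i(t)=\frac1{g(t)}\sum_s\lambda_{t,s}I_i(s).
$$

The depth increases from $a_2$ toward $k$, with $p\,\Delta g=k-g$.

Assume that the claim holds on $[t_2,t]$. Then $m(s)\ge1-3\theta$ on that interval, and

$$
\phi(s)\cdot\phi(t)/N\ge m(s)+m(t)-1\ge1-6\theta .
$$

It follows that

$$
\xi_ix_i(t+1)\ge g(t)\big[(1-7\theta)(1-u_i(t))-u_i(t)-1/N\big]-|r_i|,
$$

where $r=F(\phi(t))+(1-1/p)^{t-t_2}B_2\phi(t)+z(t+1)$. This vector satisfies $|r|^2\le C_1N$, with $C_1$ independent of $L$.

If $u_i(t)\le\frac14$, the bracket exceeds $\frac25$. For large $L$, such a neuron can be wrong at time $t+1$ only if $|r_i|>g(t)/5$. Let $f_i(t+1)$ be the indicator of that inequality. Then

$$
\sum_if_i(t+1)\le\frac{25C_1N}{g(t)^2}.
$$

This sum vanishes once $g(t)>5\sqrt{C_1N}$, a level far below $k/2$.

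Call a neuron *lost* from the first time at which $u_i>\frac14$. Up to and including that time, $I_i(s)\le f_i(s)$. Since $g$ is increasing, a lost neuron satisfies

$$
\frac14<\sum_s\frac kp\,\frac{f_i(s)}{g(s-1)} .
$$

Sum this inequality over the lost neurons. At the times that contribute, $k/2p\le\Delta g\le1$. The number of lost neurons is therefore at most

$$
200\,C_1N\sum_s\frac{g(s)-g(s-1)}{g(s-1)^3}\le\frac{C_2N}{L^2},
$$

with $C_2$ independent of $L$.

A neuron that is wrong at time $t+1$ is either lost or has $f_i(t+1)=1$. There are $O(N/L^2)$ such neurons, which is at most $\theta N$ once $L$ is large. This closes the induction. Hence $|m(t)|\ge1-3\theta\ge1-\delta$ for $t_2\le t\le e^{cN}$, which proves part (b). ∎
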